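# A Short Proof of the Regret Bound for Bi-level Hierarchical Neural Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical neural bandits save computation by discarding most arm categories before any arm is scored. For one such algorithm, H₂N-Bandit, Qi et al. (2026) bound the regret by an effective-dimension term plus $O(\sqrt{T\log(1/\delta)}+\sqrt{T\xi_R})$, where $\xi_R$ measures the difficulty of a regression problem. We give a short proof of the stronger bound $\sqrt{2T\xi_R}+1$. The same quantity bounds the total optimal reward, so the guarantee holds for every policy. The original statement does not define $\xi_R$. Its proof uses $\xi_R$ to bound the regression error on both the selected and the optimal categories, and we use it in this sense. We also show that the theorem is false if $\xi_R$ covers only the selected categories.

## 1 Introduction

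A contextual bandit learner repeatedly picks one arm from a pool and observes the reward of that arm alone. Neural algorithms such as NeuralUCB (Zhou et al., 2020) compute a network gradient for every candidate, which is expensive when the pool is large. H₂N-Bandit (Qi et al., 2026) first keeps a few categories, using two additional networks, and then runs NeuralUCB within them.

The main result of Qi et al. is their Theorem 5.1. Its proof splits the regret into five terms. Bounding them takes two confidence analyses, two martingale arguments, an online learning guarantee for the category networks, a comparison between real and imaginary networks, and an elliptical potential argument.

Almost all of this can be avoided. The networks over which $\xi_R$ is minimized are all nearly zero, so $\xi_R$ controls the size of the regression labels. These labels are upper confidence bounds on the optimal rewards, whose sum is at least the regret. Our contributions are the following.

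**Short Proof**: We derive the regret bound from two lemmas and the Cauchy–Schwarz inequality, without the effective-dimension and $\sqrt{T\log(1/\delta)}$ terms. No lemma of Qi et al. is used. We import only standard estimates for random wide networks and the self-normalized tail inequality (Appendix E), on which the original proof also relies.

**Scope of the Guarantee**: We show that the bound holds for every policy and that the narrower reading of $\xi_R$ makes it false.

## 2 Related Works

Confidence ellipsoids for linear bandits rest on the self-normalized inequality of Abbasi-Yadkori et al. (2011). They need not give low regret once a filter precedes the arm-level learner: Hron et al. (2020) show that two-stage LinUCB can have linear regret. Our counterexample has a different mechanism. It hides one good choice among many indistinguishable ones, a standard device in bandit lower bounds (Auer et al., 2002).

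Neural bandit analyses use the near-linearity of wide networks (Jacot et al., 2018; Allen-Zhu et al., 2019; Arora et al., 2019; Cao & Gu, 2019). Our Lemma D.1 is the confidence argument of Zhou et al. (2020), reproved in compact form. Lemma C.1 bounds outputs through the distance from initialization, as in Nagarajan & Kolter (2019). The two-network exploration rule and its regression term come from EE-Net (Ban et al., 2026), and the shadow run below comes from Qi et al. (2026). Closest in spirit is Deb et al. (2024), who show that the bounds for NeuralUCB and NeuralTS can be linear in $T$. We know of no other proof of the H₂N-Bandit theorem, and of no earlier observation that its regression term bounds the total optimal reward.

## 3 Problem Definition

In round $t\in[T]$ the learner receives categories $c\in\mathcal C_t$ with arm collections $\mathcal X_{c,t}$, containing $K$ arms in total. Contexts may repeat. An arm $x$ pays $h(x)+\epsilon$, where $h(x)\in[0,1]$ and $\epsilon$ is $\alpha$-sub-Gaussian given the past. The contexts, the noise and the network initializations are independent, and we condition on the contexts.

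As in Qi et al., a raw context $v$ is normalized to

$$x=\Big[\frac{v}{2\|v\|},\ \frac12,\ \frac{v}{2\|v\|},\ \frac12\Big],\tag{1}$$

a unit vector with two equal halves.

**Learning Objective.** Let $x_t$ be the chosen arm, $x_t^*$ an optimal arm, and $c_t^*$ a category containing $x_t^*$. The regret and the total optimal reward are

$$R(T)=\sum_{t=1}^T\big(h(x_t^*)-h(x_t)\big),\qquad V(T)=\sum_{t=1}^T h(x_t^*).$$

Since $h\ge0$, both $R(T)$ and its expectation over the noise are at most $V(T)$.

**Notation.** Norms are Euclidean, and $\|z\|_A^2=z^\top Az$. With $\phi$ the ReLU, the network of depth $L\ge2$ and width $m$ is

$$N(x;\Theta)=\Theta_L\,\phi(\Theta_{L-1}\cdots\phi(\Theta_1x)).$$

Its gradient in $\Theta$ is $\nabla N$.

## 4 The H₂N-Bandit Framework

### 4.1 First Level: Selecting Categories

The representation $\nu_{c,t}$ concatenates the mean and the coordinatewise standard deviation of $\mathcal X_{c,t}$. Its squared norm is the average of $\|x\|^2$, which is $1$. The algorithm keeps the $B$ categories with the largest scores

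$$N(\nu_{c,t};\Theta^{(1)})+N(u_{c,t};\Theta^{(2)}).$$

Here $u_{c,t}$ is the current gradient $\nabla N(\nu_{c,t};\Theta^{(1)})$, possibly pooled, and normalized so that $\|u_{c,t}\|\le1$.

Both networks have the *standard initialization*: independent $\mathcal N(0,2/m)$ entries in the hidden layers and $\mathcal N(0,1/m)$ entries in the last layer. The first network is trained on the pseudo rewards (2) of the selected categories. The second is trained on the residuals of the first.

### 4.2 Second Level: Selecting an Arm

The arm network is $f_A=\sqrt m\,N$ with the *symmetric initialization* $\Theta_0$ of Zhou et al. (2020). Each hidden layer has the form $\mathrm{diag}(W,W)$ with $\mathcal N(0,4/m)$ entries in $W$. The last layer has the form $(v^\top,-v^\top)$ with $\mathcal N(0,2/m)$ entries in $v$. Thus $f_A(x;\Theta_0)=0$.

Let $\Theta_t$ be the parameters after round $t$. Put $z_t=\nabla N(x_t;\Theta_{t-1})$ and $\boldsymbol\Sigma_t=\lambda I+\sum_{\tau\le t}z_\tau z_\tau^\top$. Within the kept categories, $x_t$ maximizes

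$$U_t(x)=f_A(x;\Theta_{t-1})+\gamma_{t-1}\|\nabla N(x;\Theta_{t-1})\|_{\boldsymbol\Sigma_{t-1}^{-1}},$$

where

$$\gamma_t=c_U\Big(\alpha\sqrt{\log\det(\boldsymbol\Sigma_t/\lambda)+2\log(1/\delta)}+\sqrt\lambda\,S\Big).$$

A kept category $c$ receives the pseudo reward

$$y_{c,t}=\min\Big\{1,\ \max_{x\in\mathcal X_{c,t}}U_t(x)\Big\}.\tag{2}$$

After observing the reward $r_t$, the algorithm obtains $\Theta_t$ by $J$ gradient steps of size $\eta_A$ on

$$\frac12\sum_{\tau\le t}\big(f_A(x_\tau;\Theta)-r_\tau\big)^2+\frac{m\lambda}2\|\Theta-\Theta_0\|^2.$$

The steps may start from $\Theta_0$ or from $\Theta_{t-1}$.

**Remark 1** (Conventions). The scalings above are those used in the original proof. Its Lemmas H.1–H.2 explicitly omit the factor $\sqrt m$ from the category networks. For $f_A$, the factor $\sqrt m$ and the symmetry are implicit: they are required by its Lemma J.3 and by its claim that $f_A(x;\Theta_0)=0$. The constant $c_U$ is left unspecified there, and we allow any $c_U\ge\sqrt2$.

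## 5 Theoretical Analysis

### 5.1 Preliminaries

**NTK Gram Matrices.** We use the neural tangent kernel of the depth-$L$ network, indexed as in Zhou et al. (2020, Definition 4.1). It equals $(H^L+\Psi^L)/2$, where $H^1=\Psi^1=\langle x,x'\rangle$ and

$$\Psi^{l+1}=2\,\mathbb E[\phi(g)\phi(g')],\qquad H^{l+1}=2H^l\,\mathbb E[\phi'(g)\phi'(g')]+\Psi^{l+1},$$

for standard normal $g,g'$ with correlation $\Psi^l$.

Qi et al. form the Gram matrix $M$ of $3T$ arms: the chosen arms, the optimal arms, and the best arms in the kept categories. Their effective dimension $\tilde d$ enters only through

$$\Gamma:=\tilde d\log(1+TK/\lambda)=\log\det(I+M/\lambda).$$

Let $\bar M$ and $\bar{\mathbf h}$ be the Gram matrix and mean reward vector after duplicates are removed. Their hypotheses are

$$\bar\lambda_0:=\lambda_{\min}(\bar M)>0,\qquad S^2\ge2\,\bar{\mathbf h}^\top\bar M^{-1}\bar{\mathbf h}.\tag{3}$$

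We need these only for the restrictions $M_*$ and $\mathbf h_*$ to the distinct optimal arms:

$$\lambda_*:=\lambda_{\min}(M_*)>0,\qquad S^2\ge2\,\mathbf h_*^\top M_*^{-1}\mathbf h_*.\tag{4}$$

**Definition 1** (Regression Difficulty). The difficulty of a sequence of records $(\nu_t,u_t,y_t)_{t\le T}$ is

$$\inf\ \frac12\sum_{t=1}^T\Big(N(\nu_t;\Theta^{(1)})+N(u_t;\Theta^{(2)})-y_t\Big)^2,$$

where each $\Theta^{(i)}$ ranges over the ball of radius $Rm^{-1/4}$ around its initialization.

**Definition 2** (Played and Shadow Records). The *played* record in round $t$ is $(\nu_{c,t},u_{c,t},y_{c,t})$ for the best kept category $c$. The *shadow run* has the same initialization and updates as the algorithm, but always keeps $c_t^*$ and plays $x_t^*$. Its records are $(\nu_t^*,u_t^*,y_t^*)$. We write $\xi^{\rm play}$ and $\xi^*$ for the difficulties of the two sequences.

Qi et al. introduce $\xi_R$ as $\xi^{\rm play}$ in the proof of their Lemma G.1. In the proof of their Lemma G.2 they also use it to bound the shadow error. Their argument therefore needs

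$$\xi_R\ge\max\{\xi^{\rm play},\xi^*\},\tag{5}$$

and we adopt this meaning. Theorem 5.3 shows that $\xi^*$ cannot be dropped.

### 5.2 Regret Analysis

**Theorem 5.1.** *Let $\delta\in(0,1)$, $p=\delta(1-\delta)/4$ and $\lambda,S,R>0$, and assume (4). Suppose that*

$$m\ge\mathrm{poly}\big(T,L,R,\lambda_*^{-1},\lambda^{-1},\alpha,\log(1/p)\big),\qquad \eta_A=\frac{c_0}{TmL+m\lambda},\qquad J\ge\tilde O\big(\lceil TL/\lambda\rceil\big),$$

*where $c_0>0$ is a sufficiently small constant. Then, for any category-level learning rate, with probability at least $1-\delta$,*

$$R(T)\le V(T)\le\sqrt{2T\xi^*}+1.$$

**Corollary 5.2** (Theorem 5.1 of Qi et al.). *Assume (3) and (5), take $\eta_A$ and $J$ as above, and let $m\ge\Omega\big(\mathrm{poly}(T,L,R,\bar\lambda_0^{-1},S^{-1})\,K\xi_R\log(1/\delta)\big)$. With probability at least $1-\delta$,*

$$R(T)\le O\Big(\sqrt{T\Gamma}\big(\alpha\sqrt{\Gamma+2\log(1/\delta)}+\sqrt\lambda S\big)\Big)+O\Big(\sqrt{T\log(1/\delta)}+\sqrt{T\xi_R}\Big)+O(1).\tag{6}$$

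Both results are proved in Appendix A. As in the original proof, the polynomial may depend on $\lambda$. The factors $\xi_R$ and $\log(1/\delta)$ in the width condition are read as bounded away from zero, since it would otherwise permit constant width.

Theorem 5.1 also shows what the guarantee means. Because it bounds $V(T)$, it applies equally to a policy that always picks the worst arm. If the optimal rewards average at least $\mu\ge1/T$, then $\xi_R\ge(\mu T-1)^2/(2T)$. For constant $\mu$, the right side of (6) is therefore at least linear in $T$.

### 5.3 Category-level Analysis

**Theorem 5.3.** *Let $L=2$, $B=\lambda=1$ and $\alpha=0$, and fix $R$ and $c_U$. There are absolute constants $S,\lambda_0>0$ with the following property. For every $T\ge3$ and all sufficiently large $m$, some instance with $K=O(T^4)$ satisfies (3) with $\bar\lambda_0\ge\lambda_0$ and, with probability at least $1-2/T$, has*

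$$R(T)=T,\qquad \xi^{\rm play}=O(\log T),\qquad\Gamma=O(\log T).$$

The proof is in Appendix B. If $\xi_R$ only had to bound $\xi^{\rm play}$, then for fixed $\delta$ the bound (6) would give $R(T)=O(\sqrt{T\log T})$ on this instance. That reading of the theorem is therefore false.

## 6 Conclusion

The regret bound for H₂N-Bandit follows from two facts: the comparison networks nearly vanish, and the shadow labels are optimistic. Neither fact involves the rule for selecting categories. A guarantee that reflects the quality of this rule needs further assumptions or an explicit cost for exploring categories. Our results do not concern the algorithm's empirical performance.

## A Proof of the Regret Bound (Theorem 5.1 and Corollary 5.2)

**Proof of Theorem 5.1.** The second category network influences the other networks only through the selection of categories, and the shadow run makes no selection. Hence the inputs $u_t^*$ are independent of that network's initialization. The inputs $\nu_t^*$ are fixed.

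We may therefore apply Lemma C.1 to each category network. With probability at least $1-2p$, every parameter pair allowed in Definition 1 has outputs

$$q_t:=N(\nu_t^*;\Theta^{(1)})+N(u_t^*;\Theta^{(2)})\quad\text{with}\quad|q_t|\le\frac1{2T}\quad\text{for all }t.$$

By (2), Lemma D.1 and $h\le1$, with probability at least $1-\delta^2-2p$,

$$y_t^*\ge h(x_t^*)-\frac1{2T}\quad\text{for all }t.$$

Both events hold with probability at least $1-\delta^2-4p=1-\delta$. On their intersection, Cauchy–Schwarz gives

$$V(T)\le\sum_{t=1}^T(y_t^*-q_t)+1\le\Big(T\sum_{t=1}^T(y_t^*-q_t)^2\Big)^{1/2}+1.$$

Taking the infimum over the parameter pairs completes the proof. ∎

**Proof of Corollary 5.2.** Since $M_*$ is a principal submatrix of $\bar M$, we have $\lambda_*\ge\bar\lambda_0$. Also,

$$\bar{\mathbf h}^\top\bar M^{-1}\bar{\mathbf h}=\max_v\big(2v^\top\bar{\mathbf h}-v^\top\bar Mv\big)\ge\mathbf h_*^\top M_*^{-1}\mathbf h_*,$$

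by restricting $v$ to vectors supported on the optimal arms. Thus (3) implies (4).

The diagonal entries of $M$ are at least $1$, so $\Gamma\ge\log(1+1/\lambda)\ge1/(1+\lambda)$. If $\alpha\ge(1+\lambda)\sqrt T$ or $\log(1/\delta)\ge T$, then (6) follows from $R(T)\le T$. Otherwise $\alpha$ and $\log(1/p)$ are absorbed into the polynomial in $T$. Theorem 5.1 then gives $R(T)\le\sqrt{2T\xi_R}+1$. ∎

## B Linear Regret with Small Played Difficulty (Proof of Theorem 5.3)

This appendix is not needed for the regret bound.

**Instances.** Take the raw contexts $\pm a$ and $\pm a'$, with $a=(1,1)$ and $a'=(1,-1)$, normalized by (1). Rewards are noiseless, with $h=0$ on $\pm a$ and $h=1$ on $\pm a'$.

The same $T^2$ categories appear in every round. In the *null instance*, category $c\in[T^2]$ contains the pair $a,-a$ and $c$ further copies of $a$. *Instance $j$* replaces the pair $a,-a$ by $a',-a'$ in category $j$ only.

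The two pairs take the same values in each coordinate, so all instances have the same representations. Different categories have different means. Hence the best reward in a category is a function of its representation, as Qi et al. assume.

The four normalized contexts are pairwise nonparallel, so their NTK Gram matrix is positive definite (Cao & Gu, 2019, Lemma 3.8). Let $\lambda_0$ be its least eigenvalue. Then $\bar\lambda_0\ge\lambda_0$, and (3) holds with $S=2/\sqrt{\lambda_0}$. The matrix $M$ has rank at most $4$ and trace $O(T)$, so $\Gamma=O(\log T)$.

**Regret.** A null run keeps at most $T$ distinct categories. Some category $j$ is therefore kept at least once with probability at most $1/T$.

Couple the null instance and instance $j$ by using the same internal randomness. The algorithm sees a category it does not keep only through its representation, so the two runs agree until $j$ is kept. With probability at least $1-1/T$ they agree throughout, and then $R(T)=T$ in instance $j$.

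**Played Difficulty.** It remains to bound $\xi^{\rm play}$ in the null run. All rewards vanish and $f_A(\cdot;\Theta_0)=0$, so the arm parameters never move. Since $B=1$, the played label is

$$y_t=\min\big\{1,\ c_US\|z_t\|_{\boldsymbol\Sigma_{t-1}^{-1}}\big\}.$$

If $x_t$ has been played $k\ge1$ times before, then $\boldsymbol\Sigma_{t-1}\succeq I+kz_tz_t^\top$, and so $y_t^2\le c_U^2S^2/k$. Only two contexts are played, which gives

$$\sum_ty_t^2\le2+2c_U^2S^2(1+\log T).$$

Fix all randomness except the initialization of the second category network. Its input in round $t$ is then determined by the categories kept up to that round. All its inputs thus lie in a fixed set of at most $T^{2T+1}$ vectors.

Apply Lemma C.1 to both networks with $p=1/(2T)$. For large $m$, with probability at least $1-1/T$,

$$\xi^{\rm play}\le\frac12\sum_t\Big(y_t+\frac1{2T}\Big)^2=O(\log T).$$

A union bound completes the proof. ∎

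## C Bounding the Output of the Category-level Model

From here on, $G=C\sqrt L\ge1$, with $C$ from Fact E.1.

**Lemma C.1.** *Fix $n$ inputs of norm at most $1$ and $p\in(0,1/2]$. Let $\Theta_0$ have the standard initialization, and let $m\ge\mathrm{poly}(T,L,R,\log(n/p))$. With probability at least $1-p$, we have $|N(u;\Theta)|\le1/(4T)$ for each of these inputs $u$ and all $\|\Theta-\Theta_0\|\le Rm^{-1/4}$.*

**Proof.** By homogeneity we may assume $\|u\|=1$, and by enlarging the ball we may assume $R\ge1$. By Fact E.1(a), with probability at least $1-p/2$, we have $\|\nabla N\|\le G$ on the ball for all $n$ inputs.

Let $v$ be the output of the last hidden layer at initialization. It is the last block of $\nabla N(u;\Theta_0)$, so $\|v\|\le G$ on this event.

Given the hidden layers, $N(u;\Theta_0)\sim\mathcal N(0,\|v\|^2/m)$. With probability at least $1-p/2$, its absolute value is therefore at most $\|v\|\sqrt{2\log(4n/p)/m}$ for all $n$ inputs. On both events,

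$$|N(u;\Theta)|\le G\sqrt{2\log(4n/p)/m}+GRm^{-1/4}\le\frac1{4T}.\qquad∎$$

## D Optimism of the Arm-level Model

**Lemma D.1.** *Under the conditions of Theorem 5.1, with probability at least $1-\delta^2-2p$, the shadow run satisfies $U_t(x_t^*)\ge h(x_t^*)-1/(2T)$ for all $t\in[T]$.*

**Proof.** All quantities refer to the shadow run. Write $h_t=h(x_t^*)$ and $r_t=h_t+\epsilon_t$. With probability at least $1-p$, every $|r_t|$ is at most $Y:=1+\alpha\sqrt{2\log(2T/p)}$. Set

$$b=Y\big(1+\sqrt{T/\lambda}\big)+\sqrt{2T/\lambda_*},\qquad\beta=\frac1{6TG},\qquad\rho=\frac{\min\{1,\lambda\}\,\beta}{9TbG}.$$

**Step 1: Linearization.** Use the coordinates $w=\sqrt m(\Theta-\Theta_0)$, and let $w_t$ correspond to $\Theta_t$. Put $F_t(w)=f_A(x_t^*;\Theta)$. Then $F_t(0)=0$ and $z_t=\nabla F_t(w_{t-1})$.

Apply Fact E.1 to the distinct optimal arms, with $\omega=4b/\sqrt m$ and $\mu=\lambda_*/2$. For polynomially large $m$, the following hold with probability at least $1-p$:

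- On the ball $\mathcal W=\{\|w\|\le4b\}$, each $\nabla F_t$ has norm at most $G$, and any two of its values differ by at most $\rho$.
- The matrix $Z$ of initial gradients satisfies $Z^\top Z\succeq M_*/2$.

The vector $w^\circ=Z(Z^\top Z)^{-1}\mathbf h_*$ then satisfies $\langle\nabla F_t(0),w^\circ\rangle=h_t$ and

$$\|w^\circ\|^2\le2\,\mathbf h_*^\top M_*^{-1}\mathbf h_*\le\min\{S^2,b^2\}.$$

Consequently, if $w_{t-1}\in\mathcal W$, then for all $w\in\mathcal W$,

$$\|\nabla F_t(w)-z_t\|\le\rho,\qquad|F_t(w)-\langle z_t,w\rangle|\le4b\rho,\qquad|h_t-\langle z_t,w^\circ\rangle|\le b\rho.\tag{7}$$

**Step 2: Gradient descent tracks ridge regression.** The vector $\hat w_t=\boldsymbol\Sigma_t^{-1}\sum_{\tau\le t}r_\tau z_\tau$ minimizes $\lambda\|w\|^2+\sum_{\tau\le t}(\langle z_\tau,w\rangle-r_\tau)^2$. Comparison with $w=0$ gives $\|\hat w_t\|\le Y\sqrt{T/\lambda}\le b$. We show by induction that

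$$\|w_t-\hat w_t\|\le2\beta,\quad\text{and hence}\quad\|w_t\|\le2b.\tag{8}$$

For $t=0$ both vectors vanish. Suppose (8) holds before round $t$, so that (7) holds up to round $t$. At $w\in\mathcal W$, the gradient of the training loss in the new coordinates is $\boldsymbol\Sigma_t(w-\hat w_t)+e$, where

$$e=\sum_{\tau\le t}\Big[\big(F_\tau(w)-\langle z_\tau,w\rangle\big)\nabla F_\tau(w)+\big(\langle z_\tau,w\rangle-r_\tau\big)\big(\nabla F_\tau(w)-z_\tau\big)\Big].$$

By (7), $\|e\|\le T\rho(8bG+Y)\le9TbG\rho\le\lambda\beta$.

The step size in these coordinates is $\kappa=m\eta_A$. If $c_0\le C^{-2}$, then $\kappa\le1/(\lambda+TG^2)$, so $0\preceq I-\kappa\boldsymbol\Sigma_t\preceq(1-\kappa\lambda)I$. Let $\Delta_j$ be the distance from the $j$-th iterate to $\hat w_t$. Whenever that iterate lies in $\mathcal W$,

$$\Delta_{j+1}\le(1-\kappa\lambda)\Delta_j+\kappa\lambda\beta.$$

Either starting point has $\Delta_0\le3b$. Thus $\Delta_j\le3b$ throughout, and all iterates stay in $\mathcal W$. Finally, $\Delta_J\le3be^{-\kappa\lambda J}+\beta\le2\beta$ once

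$$J\ge c_0^{-1}(1+TL/\lambda)\log(3b/\beta),$$

which is the condition on $J$ in Theorem 5.1. This proves (8).

**Step 3: The confidence bound.** Fix $t$. Write $\boldsymbol\Sigma=\boldsymbol\Sigma_{t-1}$ and $s_\tau=h_\tau-\langle z_\tau,w^\circ\rangle$. Then

$$\hat w_{t-1}-w^\circ=\boldsymbol\Sigma^{-1}\Big(\sum_{\tau<t}\epsilon_\tau z_\tau-\lambda w^\circ\Big)+\boldsymbol\Sigma^{-1}\sum_{\tau<t}s_\tau z_\tau.$$

Each $z_\tau$ is determined before $\epsilon_\tau$ is drawn, so Fact E.2 applies with $\delta'=\delta^2$. Also $\|\lambda w^\circ\|_{\boldsymbol\Sigma^{-1}}\le\sqrt\lambda S$ and $c_U\ge\sqrt2$. Outside a further event of probability at most $\delta^2$, the vector in parentheses therefore has $\boldsymbol\Sigma^{-1}$-norm at most $\gamma_{t-1}$ for every $t$. Since $|s_\tau|\le b\rho$,

$$|\langle z_t,\hat w_{t-1}-w^\circ\rangle|\le\gamma_{t-1}\|z_t\|_{\boldsymbol\Sigma^{-1}}+TG^2b\rho/\lambda.$$

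Now $U_t(x_t^*)=F_t(w_{t-1})+\gamma_{t-1}\|z_t\|_{\boldsymbol\Sigma^{-1}}$. Combining the last display with (7) and (8) gives

$$h_t-U_t(x_t^*)\le5b\rho+2G\beta+TG^2b\rho/\lambda\le3G\beta=\frac1{2T}.\qquad∎$$

## E Standard Results on Wide Networks and Martingales

The first fact concerns only a neighborhood of the random initialization. It involves no training and no rewards.

**Fact E.1.** *There is an absolute constant $C\ge1$ with the following property. Fix $n$ unit inputs, with equal halves if the initialization is symmetric. Let $p\in(0,1/2]$, $\mu>0$ and*

$$C\Big(\frac{\log(nL/p)}{mL}\Big)^{3/2}\le\omega\le\frac1{CL^6\log^3m}.$$

*With probability at least $1-p$, the following hold for each of these inputs $x$ and all $\|\Theta-\Theta_0\|\le\omega$.*

*(a) Under either initialization, $\|\nabla N(x;\Theta)\|\le C\sqrt L$.*

*(b) Under the symmetric initialization, $\|\nabla N(x;\Theta)-\nabla N(x;\Theta_0)\|\le C\omega^{1/3}L^{7/2}\sqrt{\log m}$.*

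*(c) Under the symmetric initialization, suppose $m\ge Cn^4L^6\mu^{-4}\log(nL/p)$. Then the matrix $Z$ with columns $\nabla N(x;\Theta_0)$ satisfies $Z^\top Z\succeq M_n-\mu I$, where $M_n$ is the NTK Gram matrix of the inputs.*

These are due to Cao & Gu (2019, Lemma B.3), Allen-Zhu et al. (2019, Theorem 5) and Arora et al. (2019, Theorem 3.1), respectively. For the symmetric initialization they follow from Lemmas B.6, B.5 and B.1 of Zhou et al. (2020).

The input dimension plays no role in (a), because the first layer enters only through $\Theta_1x$. Also, $N(x;\cdot)$ is locally Lipschitz with gradient $\nabla N$ almost everywhere. A bound on $\|\nabla N-z\|$ over a ball is therefore a Lipschitz constant for $N-\langle z,\cdot\rangle$ on that ball, as used in Lemma C.1 and in (7).

**Fact E.2** (Abbasi-Yadkori et al., 2011, Theorem 1). *Let $z_t$ be predictable vectors, and let $\epsilon_t$ be adapted and conditionally $\alpha$-sub-Gaussian. Put $\boldsymbol\Sigma_t=\lambda I+\sum_{\tau\le t}z_\tau z_\tau^\top$. With probability at least $1-\delta'$, for all $t\ge0$,*

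$$\Big\|\sum_{\tau\le t}\epsilon_\tau z_\tau\Big\|_{\boldsymbol\Sigma_t^{-1}}\le\alpha\sqrt{\log\det(\boldsymbol\Sigma_t/\lambda)+2\log(1/\delta')}.$$
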